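# The Critical Order of Jackknife Debiasing for the Model Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many orders of bias the jackknife can remove from an importance sampling estimate of the log evidence before its variance breaks down. Let the weight $w$ be positive and normalized to mean one, with a finite evidence lower bound, and let $D=\sup_y y^3\,\mathbb P[w>y]^2$. If $D$ is finite, the critical order for $K$ samples is $K/D$ up to absolute constants: as $K\to\infty$, the variance is bounded for orders below $cK/D$ and exponentially large for orders above $CK/D$. Stability is therefore decided by a weak moment of order $3/2$. If $w$ has finite variance, every order in the stable range has asymptotically the same variance as the uncorrected estimator. When the order is a small multiple of $K$, the bias is $O(K^{-2(s-1)})$ under $s>1$ moments and exponentially small under an exponential moment. Under conditions on the score, the last two results also hold for the gradient. We further show how to evaluate the estimator in polynomial time at any order.

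## 1 INTRODUCTION

Empirical Bayes methods fit a latent variable model by maximizing its evidence. The evidence is usually estimated by the logarithm of an average of $K$ importance weights (Burda et al., 2016). This estimate has a bias of order $1/K$, and a larger one if the weights have infinite variance.

Several methods reduce this bias. SUMO (Luo et al., 2020) truncates a telescoping sum at random. Ishikawa and Goda (2021) use the multilevel Monte Carlo (MLMC) method of Giles (2008) and reach accuracy $\varepsilon$ at cost $O(\varepsilon^{-2})$, with a finest level that draws about $1/\varepsilon$ samples for one data point. Jackknife variational inference (JVI; Nowozin, 2018) keeps $K$ fixed and cancels the first $m$ terms of the bias by recombining the same weights.

The price of this cancellation has been unknown. Nowozin (2018) left the variance of JVI open, and Ishikawa and Goda (2021, Appendix B) record both its variance and its efficiency as "hard to know". The estimator is an alternating sum with coefficients as large as $K^m/m!$, so termwise bounds are useless. Its definition also involves exponentially many subsets when $m$ is proportional to $K$.

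In this paper, we address both difficulties, assuming throughout that the weights are positive and the evidence lower bound (ELBO) is finite. With $D$ as in the abstract, the variance of JVI undergoes a transition at orders $m\asymp K/D$ whenever $D<\infty$. For polynomial tails of index $\alpha\in(1,3/2)$, the transition moves to $m=K^{(\alpha-1)/(2-\alpha)+o(1)}$.

For weights with finite variance, the stable orders cost nothing in variance to first order. They can still reduce the bias to an exponentially small size if the weights have an exponential moment. In that case, adding one jackknife level to MLMC preserves its $O(\varepsilon^{-2})$ count of weight evaluations, while the largest inner sample size falls to $O(\log(1/\varepsilon))$.

## 2 BACKGROUND

### 2.1 Problem Settings

We consider a model $p_\theta(x,z)$ with one local latent variable per data point. Its evidence is $\mathcal L=\sum_{n=1}^N\log p_\theta(x_n)$. Until Corollary 2 we fix one data point $x$ and a proposal $q(z;x)$. For $Z\sim q$, define
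$$w=\frac{p_\theta(x,Z)}{p_\theta(x)\,q(Z;x)},\qquad g=\nabla_\theta\log p_\theta(x,Z),\qquad \bar g=\mathbb E[wg].$$
The proposal is held fixed under differentiation. We have $\bar g=\nabla_\theta\log p_\theta(x)$ whenever one may differentiate under the integral. Our standing assumption is
$$w>0\ \text{a.s.},\qquad \mathbb E[w]=1,\qquad \Lambda:=-\mathbb E[\log w]<\infty .$$
Here $\Lambda$ is the gap between the evidence and the ELBO. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise and may change from line to line.

### 2.2 Jackknife Estimation of the Model Evidence and its Gradient

Let $w_1,\dots,w_K$ be i.i.d. copies of $w$, and let $0\le m<K$. For $A\subset\{1,\dots,K\}$, write $S_A=\sum_{i\in A}w_i$. The JVI estimator of order $m$ is
$$J_{K,m}=\sum_{k=K-m}^{K}c_k\binom Kk^{-1}\sum_{|A|=k}\log\frac{S_A}{k},\qquad c_k=\frac{k^m}{\prod_{l\ne k}(k-l)} .\tag{1}$$
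The product, and every sum involving $c_k$, runs over $K-m,\dots,K$. The sum $\sum_kc_kF(k)$ is the $m$-th divided difference of $k^mF(k)$. Hence
$$\sum_kc_k=1,\qquad \sum_kc_kk^{-i}=0\quad(1\le i\le m).\tag{2}$$
The case $m=0$ is the nested Monte Carlo (NMC) estimator.

In practice, (1) is applied to the unnormalized weights. By (2), this only adds $\log p_\theta(x)$, so $J_{K,m}$ as written is the estimation error. The gradient estimator $\nabla J_{K,m}$ replaces $\log(S_A/k)$ in (1) by $\sum_{i\in A}w_ig_i/S_A$.

### 2.3 Related Methods

Formula (1) is the generalized jackknife of Schucany et al. (1971) and Sharot (1976), which extends that of Quenouille (1956). Nowozin (2018) applied it to the evidence and obtained the bias $O(K^{-m-1})$ for fixed $m$ under moment assumptions. Jiao and Han (2020) showed that the delete-one jackknife can diverge for nonsmooth functions even at a fixed order. We know of no earlier variance analysis of (1) for growing $m$.

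Very small bias is available from other estimators. Cardoso et al. (2022) obtain it for self-normalized importance sampling with bounded weights. Chopin et al. (2024) remove the bias with a randomly truncated Taylor series whose expansion point must be tuned. Chatterjee and Diaconis (2018) and Block and Shetty (2026) characterize the sample size needed for importance sampling itself. The parameter $\tau$ below plays the role of that sample size.

Our proofs use four classical tools:

- Frullani's integral for the logarithm of a sum (see Merhav and Sason, 2020);
- the decomposition of U-statistics (Hoeffding, 1948);
- contour integrals for finite differences (see Flajolet and Sedgewick, 1995);
- the change of measure of Chapman and Robbins (1951), which we apply with a signed measure.

## 3 PROPOSED ALGORITHM

Evaluating (1) directly takes $\sum_{j\le m}\binom Kj$ logarithms. We replace this sum by a one-dimensional integral.

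Given the weights, let $P_i(t)$ be the probability of exactly $i$ successes in $K$ independent trials with success probabilities $1-e^{-tw_1},\dots,1-e^{-tw_K}$. Let $P_i^0(t)$ be the same probability with all weights equal to one. Write $\mathsf h_i$ for the complete homogeneous symmetric polynomial of degree $i$, and set
$$b_i=(-1)^i\,\frac{\mathsf h_i(K-m,\dots,K-i)}{K(K-1)\cdots(K-i+1)}\qquad(0\le i\le m).$$

**Proposition 1.** *We have $|b_i|\le\binom mi$, and for any positive weights,*
$$J_{K,m}=\int_0^\infty\sum_{i=0}^mb_i\big(P_i^0(t)-P_i(t)\big)\frac{dt}{t}.\tag{3}$$
*For $\varepsilon\in(0,1)$, let $\ell=(m+1)\log(2K)+\max_i|\log w_i|+\log(1/\varepsilon)$. Algorithm 1 evaluates (3) to within $\varepsilon$ using $O(K(m+1)\ell^2)$ exact arithmetic operations and exponentials.*

**Algorithm 1** (JVI of order $m$)

1. Set $h=c/\ell$ and $J=0$.
2. For each $t=e^{nh}$ with $n\in\mathbb Z$ and $|nh|\le C\ell$:
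   - Set $(P_0,\dots,P_m)=(1,0,\dots,0)$ and $P_{-1}=0$.
   - For $k=1,\dots,K$ and $i=m,\dots,0$, set $P_i\leftarrow e^{-tw_k}P_i+(1-e^{-tw_k})P_{i-1}$.
   - Compute $P^0$ in the same way with unit weights.
   - Set $J\leftarrow J+h\sum_ib_i(P_i^0-P_i)$.
3. Return $J$.

## 4 THEORETICAL RESULTS

All proofs are given in the appendices. We first describe what the jackknife does to one large weight. If a single weight equals $w$ and all the others equal one, then (1) equals $f_{K,m}(w)/K$, where
$$f_{K,m}(w)=\sum_kc_k\,k\log\frac{k-1+w}{k}=\int_0^{w-1}\Big(1-\prod_{k=K-m}^K\frac{a}{a+k}\Big)\,da .\tag{4}$$
The second equality follows from partial fractions. This function is close to linear until $w$ is of order $(m+1)K$, and logarithmic afterwards. So JVI responds to large weights as NMC would with about $(m+1)K$ samples. We therefore define
$$R=2(m+1)K,\qquad V(n)=n^2\,\mathbb E\Big[\log^2\Big(1+\frac{1+w}{n}\Big)\Big],\qquad D_R=\sup_{1\le n\le R}\frac{V(n)^2}{n}.$$
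The function $V$ is finite and nondecreasing.

**Theorem 1.** *There are absolute constants $\delta,c,C>0$ with the following property. Let $\tau>0$ satisfy $\mathbb E[w^2/(w+\tau)]\le\delta$, and assume*
$$(m+1)\max\{\tau,D_R\}\le cK.\tag{5}$$
*Then*
$$\mathbb V[J_{K,m}]\le C\,\frac{V(R)}{K}+C(\Lambda+\log\tau)^2e^{-K/(3\tau)} .$$
*Now fix a nondegenerate law of $w$ and such a $\tau$. If $K\to\infty$ and $m=m(K)$ satisfies (5) and $V(R)=o(K)$, then $\mathbb E[J_{K,m}]\to0$ and*
$$\mathbb V[J_{K,m}]=(1+o(1))\,\frac{\mathbb V[f_{K,m}(w)]}{K}.$$

A suitable $\tau$ always exists, by dominated convergence. The converse needs no assumption beyond the standing one.

**Theorem 2.** *Let $0\le m<K$, and suppose that some $y>0$ satisfies $(m+1)\,y^3\,\mathbb P[w>y]^2\ge10^4K$. Then*
$$\sqrt{\mathbb V[J_{K,m}]}\ \ge\ \frac13\exp\Big(\frac12\sqrt{\frac{(m+1)K}{y}}\Big)-CK^4(1+\Lambda).$$

Together, the two theorems locate the critical order for an individual weight distribution.

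**Corollary 1.** *Fix a nondegenerate law of $w$, put $D=\sup_{y>0}y^3\,\mathbb P[w>y]^2$, and let $K\to\infty$ with $m=m(K)<K$.*

1. *If $D<\infty$ and $m+1\le cK/D$, then $\mathbb V[J_{K,m}]$ is bounded. In this range it tends to zero if $\mathbb E[w^{3/2}]<\infty$, and $K\,\mathbb V[J_{K,m}]\to\mathbb V[w]$ if $\mathbb E[w^2]<\infty$.*
2. *If $\liminf m/K>10^4/D$, where $D=\infty$ is allowed, then $\liminf K^{-1}\log\mathbb V[J_{K,m}]>0$.*
3. *Let $\mathbb P[w>y]=y^{-\alpha+o(1)}$ with $1<\alpha<3/2$, let $m+1=K^{\nu+o(1)}$, and put $\nu^*=(\alpha-1)/(2-\alpha)$. If $\nu<\nu^*$, then $\mathbb V[J_{K,m}]=K^{(1+\nu)(2-\alpha)-1+o(1)}\to0$. If $\nu>\nu^*$, then eventually $\mathbb V[J_{K,m}]\ge\exp(K^\kappa)$ for some $\kappa>0$.*

**Remark 1.** Markov's inequality and the Cauchy–Schwarz inequality give $D\le(\mathbb E[w^{3/2}])^2\le\mathbb E[w^2]$. The stable range thus contains a fixed fraction of the usual effective sample size $K/\mathbb E[w^2]$, and it can be much larger. We have not optimized the constants. In particular, part 2 is vacuous when $D\le10^4$.

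Next we bound the bias, uniformly in the order.

**Theorem 3.** *Let $1<s\le m+2$ and $B\ge1$. Assume*
$$\mathbb E[w^r]\le\lfloor r\rfloor!\,B^{r-1}\quad\text{for } r=s\text{ and for all integers }2\le r<s.\tag{6}$$
*There are constants $c,C$, depending only on $\min\{s,2\}$, such that $m+1\le cK/B$ implies*
$$|\mathbb E[J_{K,m}]|\le\Big(\frac{CBs^2}{(m+1)K}\Big)^{s-1}+CK(1+\Lambda)e^{-cK/B}.$$
*If $\|g-\bar g\|_2\le1$ a.s., the same bound holds for $\|\mathbb E[\nabla J_{K,m}]-\bar g\|_2$.*

Any bounded score reduces to this case by scaling. For fixed $s$ and $m+1=\lfloor cK/B\rfloor$, the bias is $O(K^{-2(s-1)})$. If $w$ has an exponential moment, then (6) holds for all integers $s\ge2$ with a single $B$. Taking $s=m+2$ and $c$ small then makes the bias exponentially small in $K$.

**Remark 2.** No estimator based on $K$ weights achieves a faster than exponential rate uniformly over bounded weights. Let the unnormalized weight be $2$ with probability $p$ and $1$ otherwise. The mean of the estimator is a polynomial in $p$ of degree at most $K$. The $n$-th Chebyshev coefficient of $\log(1+p)$ on $[0,1]$ has modulus $2(3-2\sqrt2)^n/n$. So for some $p$ the bias is at least $(3-2\sqrt2)^{K+1}/(K+1)$.

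The variance of the gradient estimator can be found without a bounded score.

**Theorem 4.** *Fix a law of $(w,g)$ for which $w$, $\|g\|_2$ and $w\|g\|_2$ have finite second moments. If $K\to\infty$ and $m+1\le cK/D$, then*
$$K\,\mathrm{Cov}[\nabla J_{K,m}]\to\mathbb E\big[w^2(g-\bar g)(g-\bar g)^{T}\big].$$

This limit is the asymptotic covariance of the uncorrected gradient estimator.

We now return to the whole data set, with $N$ fixed. Let $\hat{\mathcal L}^{\rm MLMC}_{K}$ be the estimator of Ishikawa and Goda (2021) with finest level $K=2^L$. It is a sum of independent mini-batch averages of corrections $\Delta\hat{\mathcal L}_{1,2^l}$, $0\le l\le L$, each using $2^l$ weights. Its mean equals that of NMC with $K$ samples. We add one more independent level, computed on uniformly sampled data points $X_1,\dots,X_M$:
$$\hat{\mathcal L}=\hat{\mathcal L}^{\rm MLMC}_{K}+\frac NM\sum_{i=1}^M(J_{K,m}-J_{K,0})(X_i),\qquad m+1=\lfloor cK/B\rfloor .$$

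**Corollary 2.** *Assume that every data point satisfies the standing assumption, and satisfies (6) with the same $s\ge2$ and $B$. Assume also the MLMC condition $\mathbb V[\Delta\hat{\mathcal L}_{1,2^l}]=O(2^{-\beta l})$ with $\beta>1$. Then $\hat{\mathcal L}$ attains mean squared error $\varepsilon^2$ with $O(\varepsilon^{-2})$ weight evaluations and $K=O(\varepsilon^{-1/(2s-2)})$. If (6) holds for all integers $s\ge2$, then $K=O(\log(1/\varepsilon))$ suffices.*

Table 1 completes the comparison made by Ishikawa and Goda (2021), from which its first three columns are taken.

**Table 1.** Upper bounds on the orders in the largest inner sample size $K$, under the assumptions of Corollary 2. Cost counts weight evaluations and excludes the arithmetic of Algorithm 1.

| | NMC | SUMO | MLMC | JVI | MLMC with a JVI level |
|---|---|---|---|---|---|
| Bias | $1/K$ | $1/K$ | $1/K$ | $K^{-2(s-1)}$ | $K^{-2(s-1)}$ |
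| Cost × variance | $K$ | $(\log K)^2$ | $1$ | $K$ | $1$ |

## 5 EXAMPLES

### 5.1 Log-Normal Weights

Let $\log w\sim N(-\sigma^2/2,\sigma^2)$ with $\sigma\ge1$. Gaussian tail bounds give $D\asymp\sigma^{-2}e^{3\sigma^2/4}$, whereas $\mathbb E[w^2]=e^{\sigma^2}$. The critical order therefore exceeds the effective sample size by a factor of order $\sigma^2e^{\sigma^2/4}$.

### 5.2 Random Effect Logistic Regression

Ishikawa and Goda (2021) experiment with a random effect $z\sim N(0,\sigma^2)$, $T$ binary responses per individual, and a Laplace proposal. This proposal has precision $\sigma^{-2}+I$, where $I\in(0,T/4]$ is the negative second derivative of the log-likelihood at the posterior mode.

The log-likelihood is $O(1+|z|)$, so $\log w=Iz^2/2+O(1+|z|)$. Hence $w$ has tail index $\alpha=1+1/(\sigma^2I)$, and Corollary 1 gives three regimes.

- If $\sigma^2I<1$, orders up to a small multiple of $K$ leave the asymptotic variance unchanged. This covers their setting, where $\sigma^2=\log(1+e)$ and $T=2$.
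- If $1<\sigma^2I<2$, the weights have infinite variance, but such orders remain consistent in mean square.
- If $\sigma^2I>2$, the critical order is $K^{1/(\sigma^2I-1)+o(1)}$.

## 6 CONCLUSIONS

For positive weights with a finite ELBO, we showed that the weak $3/2$ moment, when finite, determines the largest stable order of JVI up to constants. Within the stable range, weights with finite variance incur no first-order loss, and the estimator can be evaluated in polynomial time.

Our constants are far too conservative to guide the choice of $m$ at small $K$, and we have not run experiments. The exact critical ratio $m/K$ and a data-driven choice of the order remain open.

# Appendix

## A Proof of Proposition 1

Define
$$p_k(\xi)=\binom Kk^{-1}\sum_{|A|=k}\prod_{i\in A}\xi_i,\qquad \mathcal Q(\xi)=\sum_kc_k\,p_k(\xi),\qquad Q(v)=\sum_kc_kv^k ,$$
and put $\xi_i(t)=e^{-tw_i}$. Frullani's formula $\log(b/a)=\int_0^\infty(e^{-at}-e^{-bt})\,dt/t$ gives
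$$J_{K,m}=\int_0^\infty\big(Q(e^{-t})-\mathcal Q(\xi(t))\big)\frac{dt}t .\tag{7}$$

At a point of $\{0,1\}^K$ with exactly $i$ zeros, $p_k$ equals
$$\frac{(-1)^i\prod_{l=K-i+1}^K(k-l)}{K(K-1)\cdots(K-i+1)} .$$
For $i>m$ this vanishes at every node $k$, so $\mathcal Q=0$ there. For $i\le m$, the product cancels $i$ nodes of the divided difference. The divided difference of $k^m$ on the remaining nodes is $\mathsf h_i(K-m,\dots,K-i)$, so $\mathcal Q=b_i$ there. Since $\mathcal Q$ is affine in each variable,
$$\mathcal Q(\xi(t))=\sum_{i\le m}b_iP_i(t),\tag{8}$$
which proves (3). The numerator of $b_i$ has $\binom mi$ monomials, each at most $(K-i)^i$. Thus $|b_i|\le\binom mi$.

For the quadrature, substitute $t=e^v$ and let $\kappa=\max_i|\log w_i|$. The integrand of (7) is a combination of the functions $e^{-kt}-e^{-S_At}$, with total absolute coefficient at most $(2K)^m$. Each is holomorphic on $|\operatorname{Im}v|<\pi/3$ and vanishes uniformly at both ends of this strip. Each has absolute integral at most $2\kappa$ on every horizontal line in the strip.

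For such a function, with strip half-width $a$ and line integrals at most $M$, the infinite trapezoidal rule has error at most $2M/(e^{2\pi a/h}-1)$ (Trefethen and Weideman, 2014, Theorem 5.1). So $h=c/\ell$ suffices. On the real line each function is bounded by $Ke^{\kappa-|v|}$, so the nodes with $|v|>C\ell$ can be dropped. Each of the remaining $O(\ell^2)$ nodes costs $O(K(m+1))$. All the $b_i$ are obtained in $O(m^2)$ operations from the usual recursion for $\mathsf h_i$. ∎

## B An Extrapolation Lemma

In this appendix we assume
$$\mathbb E[w^2/(w+\tau)]\le\delta\le10^{-3},\qquad m+1\le K/(100\tau).\tag{9}$$
Jensen's inequality gives $1/(1+\tau)\le\delta$. The constants below do not depend on $\delta$. Put
$$\varphi(t)=\mathbb E[e^{-tw}],\qquad\psi=-\log\varphi,\qquad\Sigma=\{u:\ 0<|u|\le1/\tau,\ |\arg u|\le\pi/4\}.$$
The function $\psi$ is an increasing bijection of $(0,\infty)$ with $\psi(t)\le t$. We write $t(u)$ for its inverse.

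**Lemma 1.** *The function $t(u)$ extends holomorphically to $\Sigma$. There $|t(u)/u-1|\le1/50$ and $|t'(u)-1|\le1/50$, and both quantities tend to zero as $u\to0$.*

*Proof.* On the half-disc $\{\operatorname{Re}t\ge0,\ |t|\le2/\tau\}$,
$$|\varphi'(t)+1|\le\mathbb E[w\min\{|t|w,2\}]\le4\delta,\qquad|\varphi(t)-1|\le|t|\le3\delta .$$
Hence $|\psi'-1|\le1/100$ there, and $\psi'(t)\to1$ as $t\to0$. The half-disc is convex, so $\psi$ is injective on it. For $u\in\Sigma$, the map $t\mapsto u+t-\psi(t)$ is a contraction of the disc $|t-u|\le|u|/50$, which lies inside the half-disc. Its fixed point is $t(u)$, and the claims follow. ∎

For $1\le j\le K$, and for $G$ holomorphic on $\Sigma$ with $G(u)=O(|u|)$, define
$$I_j(G)=\sum_kc_k\binom kj\int_0^{1/\tau}e^{-ku}G(u)\frac{du}u .$$
We also use the scales
$$R_j=2K\max\Big\{1,\frac{m+1}j\Big\},\qquad n_j=\frac{R_j}j,\qquad r_j=\min\Big\{\frac1{n_j},\frac1\tau\Big\}.$$
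Note that $n_1=R$ and $r_1=1/R$.

**Lemma 2.**

*(a) If $|G(u)|\le e^{K|u|/64}\prod_{i=1}^j\min\{a_i|u|,1\}$ on $\Sigma$ for some $a_i>0$, then*
$$|I_j(G)|\le C^j\prod_{i=1}^jn_j\log(1+a_ir_j).$$

*(b) If $|G(u)|\le|u|(\tau|u|)^d$ on $\Sigma$ for some $d>0$, then*
$$|I_1(G)|\le\big(C\tau(d+1)^2/R\big)^d+Ce^{-K/(25\tau)},$$
*where $C$ depends only on $\min\{d,1\}$.*

*(c) For real $u\ge1/\tau$, we have $|\sum_kc_k\,ke^{-ku}|\le CKe^{-Ku/25}$.*

*Proof.* The function
$$\omega(z)=\frac1z\prod_{k=K-m}^K\frac z{z-k}$$
has residue $c_k$ at each node $k$ and no other poles. For $0<\vartheta<\pi$, let $\Gamma_\vartheta$ be the following path from $K/8$ to $R_j$. It runs along the circle $|z|=K/8$ to argument $\vartheta$, then along the ray to modulus $R_j$, then along the circle $|z|=R_j$ back to the real axis. For entire $F$,
$$\sum_kc_kF(k)=\frac1{2\pi i}\Big(\int_{\overline{\Gamma_\vartheta}}-\int_{\Gamma_\vartheta}\Big)F(z)\,\omega(z)\,dz,\tag{10}$$
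and neither integral depends on $\vartheta$. We bound the upper integral. The lower one is symmetric.

*Bounds on the kernel.* All nodes lie in $[K/2,K]$. Hence the ratio $|z/(z-k)|$ is at most:

- $1/3$ on the inner circle;
- $(1+K/(4|z|))^{-1}$ on the ray of argument $2\pi/3$;
- $\sqrt2$ on the ray of argument $\pi/4$;
- $(1-K/R_j)^{-1}\le4^{K/R_j}\le 2$ on the outer circle.

On $\Gamma_{2\pi/3}$ this gives
$$|z\omega(z)|\le e^{-R/(16|z|)}\ \text{ on the inner circle and the ray},\qquad|z\omega(z)|\le2^j\ \text{ on the outer circle}.\tag{11}$$
On $\Gamma_{\pi/4}$ it gives $|z\omega(z)|\le2^{m+1}$. Since $R_j\le R$, it follows that
$$\int_{\Gamma_{2\pi/3}}|\omega|\,|dz|\le C2^j,\qquad\int_{\Gamma_{\pi/4}}|\omega|\,|dz|\le C4^m\le Ce^{K/(70\tau)}.\tag{12}$$

*Splitting the integral.* Take $F(z)=\binom zj\int_0^{1/\tau}e^{-zu}G(u)\,du/u$. Deform the path in $u$ into the segment from $0$ to $e^{-i\pi/4}/\tau$, followed by the circular arc to $1/\tau$. This writes $F=F_{\rm seg}+F_{\rm arc}$ with both terms entire.

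We integrate $F_{\rm seg}$ over $\Gamma_{2\pi/3}$, where $\operatorname{Re}(zu)\ge|z||u|/4$. We integrate $F_{\rm arc}$ over $\Gamma_{\pi/4}$, where $\operatorname{Re}(zu)\ge|z|/(\sqrt2\,\tau)$. Below, $n=|z|\in[K/8,R_j]$.

*Part (a).* We have $|\binom zj|\le(9en/j)^j$ and $e^{Kr/64}\le e^{nr/8}$. Put
$$W(r)=(n/j)^je^{-nr/8}\prod_i\min\{a_ir,1\},\qquad\Pi=\prod_in_j\log(1+a_ir_j).$$
We claim that
$$\sup_{r\le1/\tau}W(r)+\int_0^{1/\tau}W(r)\frac{dr}r\le C^j\,\Pi .\tag{13}$$

For $r\le r_j$, use $n/j\le n_j$ together with
$$\min\{v,1\}\le\int_0^v\min\{v',1\}\frac{dv'}{v'}\le2\log(1+v).$$
If $r_j<r\le1/\tau$, then $r_j=1/n_j$, so $\min\{a_ir,1\}\le rn_j\min\{a_ir_j,1\}$. Thus $W(r)\le2^j\,\Pi\,(nr/j)^je^{-nr/8}$. The function $(nr/j)^je^{-nr/8}$ is at most $8^j$, and so is its integral against $dr/r$. This proves (13).

Consequently $|F_{\rm seg}|\le C^j\Pi$. On the arc, a factor $e^{-(1/\sqrt2-1/4)n/\tau}$ is left over, so $|F_{\rm arc}|\le C^j\Pi\,e^{-K/(20\tau)}$. Now (a) follows from (12).

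*Part (b).* Here $|F_{\rm seg}(z)|\le4\,\Gamma(d+1)(4\tau/n)^d$. By (11),
$$\int_{\Gamma_{2\pi/3}}n^{-d}|\omega|\,|dz|\le C(16/R)^d\big(\Gamma(d)+d^d+1\big).$$
This gives the first term. Also $|F_{\rm arc}(z)|\le(n/\tau)e^{-n/(\sqrt2\tau)}\le Ce^{-K/(16\tau)}$, which with (12) gives the second.

*Part (c).* Apply (10) to $F(z)=ze^{-zu}$ with $\vartheta=\pi/4$. On that contour $|F|\le Cu^{-1}e^{-nu/2}\le CKe^{-Ku/16}$. Conclude by (12). ∎

We will also use the following consequence of (a). Suppose $|G(u)|\le\eta(|u|)\prod_i\min\{a_i|u|,1\}$, where $\eta$ is bounded and $\eta(r)\to0$ as $r\to0$. Then the bound in (a) holds with the extra factor
$$\sup_r\eta(r)e^{-Kr/64},\quad\text{which tends to }0\text{ as }K\to\infty.\tag{14}$$

Large values of $t$ are handled by a separate bound. Put $t_0=t(1/\tau)$, and write $\|\cdot\|$ for the $L^2$ norm of a random variable.

**Lemma 3.** *For $t\ge t_0$, both $\|\mathcal Q(\xi(t))\|$ and $\|\partial_1\mathcal Q(\xi(t))\|$ are at most $C\varphi(t)e^{-K/(6\tau)}$. Moreover, $\int_{t_0}^\infty\varphi(t)\,dt/t\le C(\Lambda+\log\tau)$.*

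*Proof.* Set $b_i=0$ for $i>m$. By (8), $\mathcal Q(\xi(t))$ is the conditional expectation of $b_U$ given the weights, where $U$ counts the successes in all $K$ trials. Likewise, $\partial_1\mathcal Q(\xi(t))$ is the conditional expectation of $b_U-b_{U+1}$, where $U$ counts the successes in the last $K-1$ trials. Both variables are bounded in modulus by $2^{m+1}\mathbf 1\{U\le m\}$.

Unconditionally, $U\sim\mathrm{Bin}(K',p)$ with $K'\in\{K,K-1\}$ and $p=1-\varphi(t)\ge0.99/\tau$. Comparing binomial probabilities term by term, and then using Markov's inequality, gives
$$\mathbb P[U\le m]\le2\varphi(t)^2\,\mathbb P[\mathrm{Bin}(K'-2,p)\le m]\le2^{m+1}\varphi(t)^2(1-p/2)^{K'-2}.$$
Jensen's inequality and (9) yield the first claim.

For the second, $\int_{t_0}^\infty e^{-tw}\,dt/t\le\log(1+1/(t_0w))$. The mean of the right side is at most $t_0-\log t_0+\Lambda$. ∎

## C Proofs of Theorems 1 and 4

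*Proof of Theorem 1.* We take $\delta\le10^{-3}$ and $c\le1/100$, so that (9) holds. The claim $\mathbb E[J_{K,m}]\to0$ is proved in Appendix E.

*Decomposition.* Split the integral (7) at $t_0$. By Lemma 3, the part beyond $t_0$ has standard deviation at most $C(\Lambda+\log\tau)e^{-K/(6\tau)}$.

For the other part, put $\bar\xi_i=\xi_i-\varphi$ and expand
$$p_k(\xi)=\sum_{j\ge0}\binom kj\varphi^{k-j}p_j(\bar\xi).\tag{15}$$
Up to a constant, the integral over $(0,t_0)$ is then a sum of U-statistics of orders $j=1,\dots,K$, with kernels
$$H_j(w_1,\dots,w_j)=-\sum_kc_k\binom kj\int_0^{t_0}\varphi^{k-j}\prod_{i\le j}\bar\xi_i\,\frac{dt}t .$$
Each kernel has mean zero in each argument. The U-statistics are therefore orthogonal, and their sum has variance $\sum_j\|H_j\|^2/\binom Kj$.

*Bounding the kernels.* Substituting $t=t(u)$ gives $H_j=-I_j(G_j)$, where
$$G_j(u)=e^{ju}\,\frac{u\,t'(u)}{t(u)}\prod_{i\le j}\big(e^{-t(u)w_i}-e^{-u}\big).$$
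By Lemma 1, $|G_j(u)|\le C^j\prod_i\min\{a_i|u|,1\}$ with $a_i=1+w_i$. Write $a=1+w$ and $v_j=n_j^2\,\mathbb E[\log^2(1+ar_j)]$. Lemma 2(a) and $\binom Kj\ge(K/j)^j$ give
$$\|H_j\|^2\Big/\binom Kj\le\Big(\frac{C_0\,j\,v_j}K\Big)^j\tag{16}$$
for an absolute constant $C_0$.

For every $j$ we have $v_j\le V(n_j)\le V(R)$. If $j\le m+1$, then $n_j=R/j^2\in[1,R]$, so (5) gives
$$\frac{jv_j}K\le\frac{\sqrt{RD_R}}K\le\sqrt{2c}.$$
If $j>m+1$, then $n_j=2K/j$. Using $\log^2(1+v)\le v^2/(1+v)$, we get
$$\frac{jv_j}K\le2n_jr_j\,\mathbb E\Big[\frac{a^2}{a+1/r_j}\Big]\le2\,\mathbb E\Big[\frac{a^2}{a+\tau}\Big]\le8\delta .$$
Choose $\delta$ and $c$ so small that
$$C_0\,j\,v_j/K\le1/2\quad\text{for all }j.\tag{17}$$

In (16), bound one factor by $C_0jV(R)/K$ and the others by $1/2$. The sum over $j\ge1$ is then at most $CV(R)/K$, which proves the variance bound. Bounding two factors in this way shows that the sum over $j\ge2$ is at most $C(V(R)/K)^2$.

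*The leading term.* Let $G_0(u)=e^u(e^{-uw}-e^{-u})$. On $\Sigma$ we have
$$|e^{-t(u)w}-e^{-uw}|\le|t(u)-u|\,w\,e^{-|u|w/2}.$$
Lemma 1 therefore gives $|G_1-G_0|\le\eta(|u|)\min\{a|u|,1\}$, where $\eta$ is bounded, tends to zero at $0$, and does not depend on $w$.

By Frullani's formula and (4),
$$f_{K,m}(w)=-\sum_kc_k\,k\int_0^\infty e^{-ku}G_0(u)\frac{du}u .$$
By Lemma 2(c), the part of this integral beyond $1/\tau$ tends to zero uniformly in $w$. Together with (14), this gives
$$\|H_1-f_{K,m}\|=o\big(\sqrt{V(R)}\big).$$

It remains to show that $V(R)=O(\mathbb V[f])$, where $f=f_{K,m}(w)$. By (4), $f\le0$ for $w\le1$. The nodes sum to at least $R/4$, so for $w\ge1$ the derivative of $f$ is at least $(1+4(w-1)/R)^{-1}$. Hence
$$f_+\ge\frac R4\log\Big(1+\frac{(w-1)_+}R\Big).$$
This implies $V(R)\le8+32\,\mathbb E[f_+^2]$. Since $w$ is nondegenerate, it also implies $\liminf\mathbb E[f_+^2]>0$ by Fatou's lemma. Finally, comparing two independent copies of $f$ gives $\mathbb V[f]\ge\mathbb P[w\le1]\,\mathbb E[f_+^2]$, and $\mathbb P[w\le1]>0$. ∎

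*Proof of Theorem 4.* As shown in Appendix F, the assumption on $m$ implies (5) with $\tau=CD$. Fix a unit vector $\mathsf e$, and put
$$\dot w=w\,\mathsf e^T(g-\bar g),\qquad\gamma(t)=\mathbb E[\dot we^{-tw}],\qquad\mu_i=\dot w_ie^{-tw_i}-\gamma(t).$$
Then $\gamma(0)=0$. Since $1/S_A=\int_0^\infty e^{-tS_A}dt$,
$$\mathsf e^T(\nabla J_{K,m}-\bar g)=\int_0^\infty\sum_i\dot w_ie^{-tw_i}\,\partial_i\mathcal Q(\xi(t))\,dt .$$

The factor $\partial_i\mathcal Q$ is independent of $(w_i,g_i)$, and $\|\dot we^{-tw}\|\le\|\mathsf e^T(g-\bar g)\|/t$. By Lemma 3, the part of the integral beyond $t_0$ is exponentially small in $L^2$.

For $t<t_0$, differentiate the polynomial identity (15), moving $\xi_i$ in the direction $\dot w_ie^{-tw_i}$ and $\varphi$ in the direction $\gamma$. We again obtain a constant plus orthogonal U-statistics, now with kernels
$$\dot H_j=(j+1)\,I_{j+1}\Big(e^{(j+1)u}\,u\,t'\,\gamma\prod_{i\le j}\bar\xi_i\Big)+\sum_{i\le j}I_j\Big(e^{ju}\,u\,t'\,\mu_i\prod_{l\le j,\ l\ne i}\bar\xi_l\Big).$$
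Here $\gamma$, $\mu_i$ and $\bar\xi_i$ are evaluated at $t(u)$, and the first term is absent for $j=K$.

We have $|\gamma|\le\mathbb E|\dot w|$ and $|\mu_i|\le|\dot w_i|+\mathbb E|\dot w|$. Apply Lemma 2(a), counting $u$ as a factor with $a_i=1$. That factor contributes at most $n_jr_j\le1$. After enlarging $C_0$, which we do before fixing $\delta$ and $c$, we find
$$\|\dot H_j\|^2\Big/\binom Kj\le\|\dot w\|^2\Big[\Big(\frac{C_0(j+1)v_{j+1}}K\Big)^j+\frac{C_0\,j}K\Big(\frac{C_0\,jv_j}K\Big)^{j-1}\Big].$$
By (17) and $v_j\le\mathbb E[(1+w)^2]$, the sum over $j\ge2$ is $O(K^{-2})$.

Finally, consider $j=1$. By (14) and $\gamma(0)=0$, the first term of $\dot H_1$ is $o(1)(1+w)$. For each fixed $(w,\dot w)$, (14) shows that the second term differs by $o(1)$ from
$$I_1(u\dot w)=\dot w\,\big(1-Q(e^{-1/\tau})\big).$$
This tends to $\dot w$, by integrating Lemma 2(c). The second term is dominated by $C(|\dot w|+\mathbb E|\dot w|)$, so $\dot H_1\to\dot w$ in $L^2$. Hence $K\,\mathbb V[\mathsf e^T\nabla J_{K,m}]\to\mathbb E[\dot w^2]$ for every $\mathsf e$. ∎

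## D Proof of Theorem 2

We may assume that the variance is finite. We first record two properties of $Q$, valid for all $m<K$.

*On $[0,1]$, $Q$ is polynomially bounded.* For $0<v\le1$, integrate $v^z\omega(z)$ over the boundary of $\{\operatorname{Re}z>1/2,\ |z|<R\}$. On this contour $|v^z|\le1$ and $|z\omega(z)|\le2$, so $|Q(v)|\le CR\le CK^2$. Markov's inequality for polynomials of degree $K$ then gives
$$\max_{[0,1]}|Q'|\le2K^2\max_{[0,1]}|Q|\le CK^4.\tag{18}$$

*Beyond $1$, $Q$ grows quickly.* Expanding the divided difference gives
$$Q(e^u)=\sum_{i\ge0}\mathsf h_i(K-m,\dots,K)\,\frac{u^i}{i!}.$$
The ratio $\mathsf h_i/\binom{m+i}i$ is the $i$-th moment of a uniformly random convex combination of the nodes. By Jensen's inequality it is at least $(K/2)^i$. Hence $Q$ is increasing on $[1,\infty)$, and for $u\ge0$,
$$Q(e^u)\ge\sum_i\frac{((m+1)Ku/2)^i}{(i!)^2}\ge\cosh\sqrt{(m+1)Ku/2}.\tag{19}$$

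*A signed change of measure.* Put
$$p=\mathbb P[w>y],\qquad\lambda=10/y,\qquad Y=\sqrt{(m+1)K/y}.$$
The hypothesis gives $y^3p^2\ge10^4$, so $y\ge20$ and $\lambda\log(1/p)\le C$. It also gives $K\lambda^2/p\le Y$.

Let $\tilde{\mathbb E}$ denote integration against the product measure whose factors have the signed density $1+\lambda-(\lambda/p)\mathbf 1\{w>y\}$. This density is bounded, has mean one, and has second moment at most $1+\lambda^2/p$. By the Cauchy–Schwarz inequality,
$$|\mathbb E[J_{K,m}]-\tilde{\mathbb E}[J_{K,m}]|\le e^{Y/2}\sqrt{\mathbb V[J_{K,m}]}.\tag{20}$$

The signed law has Laplace transform $\tilde\varphi=\varphi+\lambda(\varphi-\varphi_y)$, where
$$\varphi_y(t)=\mathbb E[e^{-tw}\mid w>y]\le\min\{\varphi(t),e^{-ty}\}.$$
Since $\mathbb E|\log(S_A/k)|<\infty$, Fubini's theorem applies to (7). With $\hat\varphi=\min\{\tilde\varphi,1\}$, it yields
$$\mathbb E[J_{K,m}]-\tilde{\mathbb E}[J_{K,m}]=\int_0^\infty\big(Q(\tilde\varphi)-Q(\hat\varphi)\big)\frac{dt}t+\int_0^\infty\big(Q(\hat\varphi)-Q(\varphi)\big)\frac{dt}t .$$

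By (18), the second integral has modulus at most
$$CK^4\lambda\int_0^\infty(\varphi-\varphi_y)\frac{dt}t=CK^4\lambda\big(\mathbb E[\log w\mid w>y]+\Lambda\big)\le CK^4(1+\Lambda).$$
The last step uses $\mathbb E[\log w\mid w>y]\le\log(1/p)$.

The first integrand is nonnegative. For $1/y\le t\le2/y$, the bound $\varphi(t)\ge1-t$ gives
$$\tilde\varphi(t)\ge(1+\lambda)(1-2/y)-\lambda/e\ge1+3/y\ge e^{2/y}.$$
By (19), the first integral is at least $(\log2)(\cosh Y-1)\ge e^Y/3-1$. Substituting into (20) proves the theorem. ∎

## E Proof of Theorem 3

We have $\varphi(t)^k-e^{-kt}=\int_{\psi(t)}^tke^{-ku}\,du$. Frullani's formula and Tonelli's theorem therefore give, for $|A|=k$,
$$\mathbb E\Big[\log\frac{S_A}k\Big]=k\int_0^\infty e^{-ku}\zeta_0(u)\,du,\qquad\zeta_0(u)=-\log\frac{t(u)}u\le0 .$$
Taking $k=1$ shows that $\int_0^\infty e^{-u}|\zeta_0|\,du=\Lambda$. With $\dot w$ and $\gamma$ as in Appendix C, we similarly have
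$$\mathbb E\Big[\frac{\sum_{i\in A}\dot w_i}{S_A}\Big]=k\int_0^\infty\gamma\varphi^{k-1}dt=k\int_0^\infty e^{-ku}\zeta_1(u)\,du,\qquad\zeta_1(u)=-\frac{\gamma(t(u))}{\varphi'(t(u))}.$$
Under the bounded score assumption, $|\zeta_1|\le1$ on $(0,\infty)$. In both cases the bias equals
$$\sum_kc_k\,k\int_0^\infty e^{-ku}\zeta(u)\,du,\qquad\zeta\in\{\zeta_0,\zeta_1\}.\tag{21}$$

By Lemma 2(c), the part of (21) beyond $1/\tau$ is at most $CK(1+\Lambda)e^{-K/(50\tau)}$ in modulus. The remaining part is $I_1(u\zeta)$. For $\zeta_0$, this tends to zero by Lemma 1 and (14). This proves the claim about the mean in Theorem 1.

Now assume (6). Put $d=s-1$, $n=\lceil s\rceil-1$ and $\tau=C_1B$, with $C_1$ large. The other constants below do not depend on $C_1$. For $r=\min\{s,2\}$ we have $w^2/(w+\tau)\le w^r\tau^{1-r}$. Hence (9) holds if $C_1$ is large and $c$ is small.

*Polynomial approximation.* Let $\varphi_*$ and $\gamma_*$ be the Taylor polynomials at zero of $\varphi$ and $\gamma$, of degrees $n$ and $n-1$. For $\operatorname{Re}z\ge0$ and $i<b\le i+1$, the Taylor remainder of $e^{-z}$ after degree $i$ is at most $2|z|^b/i!$. Thus, for $\operatorname{Re}t\ge0$,
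$$\frac{|\varphi-\varphi_*|}{|t|}+|\varphi'-\varphi_*'|+|\gamma-\gamma_*|\le6s^2(B|t|)^d\le(CB|t|)^d.\tag{22}$$

For $i\ge1$, the coefficient of $t^i$ has modulus at most $B^{i-1}$ in $\varphi_*$ and at most $(i+1)B^i$ in $\gamma_*$. So on a full disc $|t|\le c/B$, the function $\psi_*=-\log\varphi_*$ satisfies $|\psi_*'-1|\le1/100$. On the same disc, $\gamma_*/\varphi_*'$ is bounded by $C$ and is $CB$-Lipschitz.

The contraction argument of Lemma 1 gives an inverse $t_*$ of $\psi_*$ on $|u|\le c/(2B)$. Define $\zeta_*$ by the formula for $\zeta$, with starred functions. On that disc it is holomorphic, is bounded by $C$, and vanishes at zero.

For $u\in\Sigma$, (22) gives
$$|t(u)-t_*(u)|\le2\,|\psi_*(t(u))-\psi(t(u))|\le|u|(CB|u|)^d,$$
and hence $|\zeta-\zeta_*|\le(CB|u|)^d$.

Let $P$ be the Taylor polynomial of $\zeta_*$ of degree $n-1\le m$. By Cauchy's estimates, its $i$-th coefficient has modulus at most $(CB)^i$, and $|\zeta_*-P|\le(CB|u|)^n$ on $\Sigma$. Since $n\ge d$, a large enough $C_1$ yields
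$$|\zeta(u)-P(u)|\le(\tau|u|)^d\ \text{ on }\Sigma,\qquad|P(u)|\le(\tau u)^m\le e^{Ku/100}\ \text{ for }u\ge1/\tau .$$

*Conclusion.* We have $k\int_0^\infty e^{-ku}u^i\,du=i!\,k^{-i}$ and $P(0)=0$. By (2), replacing $\zeta$ by $\zeta-P$ does not change (21). Lemma 2(b), with $G=u(\zeta-P)$, bounds the part below $1/\tau$. Lemma 2(c) bounds the part above $1/\tau$ by $CK(1+\Lambda)e^{-K/(50\tau)}$. Adding the two gives the stated bound. For the gradient, take the supremum over $\mathsf e$. ∎

## F Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* We have $\mathbb P[w>y]\le\min\{1,\sqrt D\,y^{-3/2}\}$. Integrating this bound and using $\mathbb E[w]=1$ gives $D\ge1/27$. Integrating the tail also gives
$$\mathbb E\Big[\frac{w^2}{w+\tau}\Big]\le C\sqrt{D/\tau},\qquad V(n)\le C\sqrt{Dn}.$$
So we may take $\tau=CD$, and $D_R\le CD$. Therefore $m+1\le cK/D$ implies (5) and $V(R)\le CK$. Theorem 1 now shows that the variance is bounded.

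If $\mathbb E[w^{3/2}]<\infty$, dominated convergence gives $V(n)=o(\sqrt n)$, so $V(R)=o(K)$. If $\mathbb E[w^2]<\infty$, note from (4) that $|f_{K,m}(w)|\le2|w-1|$ and $f_{K,m}(w)\to w-1$. Hence $\mathbb V[f_{K,m}(w)]\to\mathbb V[w]$. This proves part 1.

For part 2, fix $y$ with $y^3\,\mathbb P[w>y]^2\liminf(m/K)>10^4$ and apply Theorem 2.

For part 3, we have $V(n)=n^{2-\alpha+o(1)}$ and $D_R=R^{3-2\alpha+o(1)}$. The condition $\nu<\nu^*$ is equivalent to $\nu+(1+\nu)(3-2\alpha)<1$, and also to $(1+\nu)(2-\alpha)<1$. So Theorem 1 applies, and its proof shows that the variance has order $V(R)/K$.

If $\nu>\nu^*$, choose $b$ with $(1-\nu)/(3-2\alpha)<b<1+\nu$. Then $y=K^b$ eventually satisfies the hypothesis of Theorem 2, and $(m+1)K/y$ grows like a positive power of $K$. ∎

*Proof of Corollary 2.* At every data point, (6) gives $D\le2B$ and $V(R)\le3+2B$. By Theorem 1, and Theorem 3 with $s=2$, both $J_{K,m}$ and $J_{K,0}$ have second moment $O(1/K)$. The added level therefore has variance at most $\varepsilon^2/4$ with $M=O(1+\varepsilon^{-2}/K)$. Its cost is $O(K+\varepsilon^{-2})$.

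For the MLMC part, take mini-batch sizes of order $1+\varepsilon^{-2}2^{-(\beta+1)l/2}$. Since $\beta>1$, these give variance at most $\varepsilon^2/4$ at cost $O(K+\varepsilon^{-2})$.

The bias of $\hat{\mathcal L}$ is the sum of $\mathbb E[J_{K,m}]$ over the data points. By Theorem 3, it is at most $\varepsilon/2$ for the stated values of $K$. ∎
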